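# IMPLICIT PESSIMISM OF THE BREGMAN PROXIMAL POINT ALGORITHM ON SEPARABLE DATA: LOG-LINEAR MODELS UNDER DISTRIBUTION SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal steps in the Kullback-Leibler (KL) divergence between predictions are used to learn from new data without damaging a model elsewhere. Margin theorems do not explain this, because they concern the training inputs. We study log-linear classifiers and policies trained on noiseless labels by the exact Bregman proximal point algorithm (BPPA) with the logistic loss, where the divergence is averaged over an arbitrary unlabeled target distribution.

Every step increases the true expected reward on the target. In dimension $d\ge2$, no other Bregman divergence has this property, up to scaling.

Our main result assumes $n$ i.i.d. training inputs from a centered log-concave distribution. With a constant stepsize $\eta$ and no stopping rule, BPPA then competes with every policy $\pi$ at once: with high probability, its limiting reward gap is $\widetilde{\mathcal O}\big((\mathcal C(\pi)+\kappa(\pi)+\eta)\,d/n\big)$ for normalized rewards. Here $\mathcal C(\pi)$ is the coverage coefficient of $\pi$ alone, and $\kappa(\pi)$ is its KL divergence from the reference policy. Guarantees of this kind are usually obtained by explicit pessimism. The dependence on $n$, $d$ and the coverage is minimax optimal up to logarithms.

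Iterating matters. On a Gaussian instance BPPA has regret $\widetilde{\mathcal O}(1/n)$, while the same divergence used as an explicit penalty leaves regret $\Omega(n^{-3/4})$ for every penalty weight.

## 1 Introduction

Given a loss $\mathcal L$ and a divergence $\mathcal D$, the Bregman proximal point algorithm (Eckstein, 1993; Chen & Teboulle, 1993) computes

$$\theta_{t+1}\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \mathcal L(\theta)+\frac1{2\eta_t}\mathcal D(\theta,\theta_t).\tag{1}$$

In policy optimization and continual learning, $\mathcal D$ is often the KL divergence between old and new predictions (Schulman et al., 2015; Li & Hoiem, 2018). Its purpose is to protect the model in places about which the loss says little.

Existing theory for (1) on separable data describes the limiting direction and its margin. Li et al. (2021) bound the margin through a condition number. Anonymous (2027) sharpen this bound. They also show that the KL divergence between predictions on linearly independent training inputs leads to the minimum-norm interpolator, and they note that the protective effect of (1) has no rigorous explanation. A limit of that kind cannot supply one, since it depends neither on the initial model nor on where the model will be used.

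Computing the divergence requires no labels, so it can be averaged over the target inputs. This leads to two questions.

**Q1:** Which divergences guarantee that a proximal step does not harm the model on the target?

**Q2:** If BPPA runs forever, does it gain what the training data can support, without overfitting in the directions that they cover poorly?

We answer both for log-linear models with noiseless labels, assuming log-concave training inputs for **Q2**.

**The obstacle and the method.** The mirror image of an iterate is its mean feature vector on the target, and the true reward is a linear function of that vector. This makes **Q1** short.

For **Q2**, the mirror map depends on an arbitrary target distribution and has no uniform curvature or alignment bound. The mean features could drift far in a poorly covered direction while the reward barely improves. We therefore take the geometry from the loss. Orthogonally to the true parameter, the logistic gradient is approximately a fixed positive definite matrix times the error in direction. In the metric of that matrix, the leading term pulls the mean features toward every policy that is still better than the current one, up to an entropy correction. All error terms can be charged to the reward gained in the same step.

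Our contributions are the following.

First, every step with the target KL divergence increases the true reward (Theorem 3.1). Among Bregman divergences, only its positive multiples do so (Theorem 3.3).

Second, for centered log-concave training inputs and constant stepsizes, BPPA satisfies a single-policy coverage bound at rate $\widetilde{\mathcal O}(d/n)$, uniformly over targets, initializations and comparators (Theorem 4.1). This is the main result. In classification, the final regret is at most the initial regret on the uncovered inputs plus a term of this order (Corollary 4.2).

Third, the rate is optimal up to logarithms (Theorem 5.1). Directions chosen without the target can have constant regret, and so can policies chosen without the initialization (Proposition 5.2).

Fourth, on a Gaussian instance BPPA is polynomially better than every point of its own explicit regularization path (Theorem 5.3).

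**Relation to earlier work.** Gradient descent and mirror flow on separable data select maximum-margin directions (Soudry et al., 2018; Pesme et al., 2024), and gradient descent follows its regularization path (Ji et al., 2020). Kerekes et al. (2021) and Anonymous (2027) analyze prediction-space geometries on the training inputs. Our starting point is the identity in the latter paper that expresses this KL divergence as a Bregman divergence.

In offline preference learning, single-policy guarantees are known for pessimistic confidence sets (Zhu et al., 2023), a tuned forward-KL penalty (Liu et al., 2024) and a $\chi^2$ penalty (Huang et al., 2025). These results allow noisy labels and have rate $n^{-1/2}$. Sakhi et al. (2026) and Cao et al. (2026) identify pessimism in off-policy training objectives. Zhao et al. (2026) and Zhang et al. (2026) obtain fast rates for KL-regularized values, whereas we bound the unregularized reward.

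Noiseless labels are known to permit estimation at rate $1/n$ (Balcan & Long, 2013; Jourdan et al., 2025). An explicit max-min over all consistent parameters would therefore also give a fast rate. What is new here is that (1) gives it on the unmodified loss, with no confidence set, tuned penalty or stopping time.

Several ingredients have precedents. Mirror steps in an exponential family are additive in the mean parameters (Raskutti & Mukherjee, 2015). Theorem 3.1 combines this fact with the perceptron argument of Novikoff (1962). Related improvement guarantees appear in Syed & Schapire (2007) and Akimoto & Ollivier (2013). Tracking a dual distance to a comparator follows the analysis of Bregman iteration with a quadratic loss by Burger et al. (2007). Our loss is not quadratic and has no minimizer.

## 2 Problem Setup

**Notation.** Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, $\|a\|_A^2=\langle a,Aa\rangle$ and $\sigma(s)=(1+e^{-s})^{-1}$. The letters $c,C$ denote positive absolute constants that may change between lines.

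The training data are vectors $z_1,\dots,z_n\in\mathbb R^d$. The loss and its negative gradient are

$$\mathcal L(\theta)=\frac1n\sum_i\log\big(1+e^{-\langle\theta,z_i\rangle}\big),\qquad G(\theta)=\frac1n\sum_i\sigma(-\langle\theta,z_i\rangle)\,z_i .$$

**Condition 1 (Noiseless labels).** *The unknown true parameter $u$ satisfies $\langle u,z_i\rangle>0$ for all $i$.*

A *model* consists of a target distribution $\mu$ on inputs $x$, a finite set of outputs $y$, features $\phi(x,y)\in\mathbb R^d$ and a reference policy $\pi_{\rm ref}(y|x)>0$. It defines

$$p_\theta(y|x)\propto\pi_{\rm ref}(y|x)\,e^{\langle\theta,\phi(x,y)\rangle},\qquad D_\mu(\theta,\theta')=\mathbb E_{x\sim\mu}\,\mathrm{KL}\big(p_{\theta'}(\cdot|x)\,\|\,p_\theta(\cdot|x)\big).$$

Unless stated otherwise, BPPA means (1) with $\mathcal D=D_\mu$.

**Condition 2 (Nondegenerate model).** *We have $\mathbb E_\mu\max_y\|\phi(x,y)\|<\infty$. For each $\theta\neq0$, the map $y\mapsto\langle\theta,\phi(x,y)\rangle$ is nonconstant with positive $\mu$-probability.*

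For any policy $\pi$, not necessarily log-linear, define

$$m(\pi)=\mathbb E_{x\sim\mu,\,y\sim\pi}\,\phi(x,y),\qquad \kappa(\pi)=\mathbb E_\mu\,\mathrm{KL}(\pi\|\pi_{\rm ref}).$$

Its reward is $J_u(\pi)=\langle u,m(\pi)\rangle$ and its regret is $R_u(\pi)=\max_{\pi'}J_u(\pi')-J_u(\pi)$. When $\pi=p_\theta$ we write $m(\theta)$, $J_u(\theta)$ and $R_u(\theta)$.

*Binary classification.* Take $y=\pm1$, $\phi(x,y)=yx/2$, a uniform $\pi_{\rm ref}$ and $z_i=y_ix_i$. Then $p_\theta(1|x)=\sigma(\langle\theta,x\rangle)$, $\kappa(\pi)\le\log2$, and

$$R_u(\pi)=\mathbb E_\mu\Big[\,|\langle u,x\rangle|\ \pi\big(y\ne\operatorname{sign}\langle u,x\rangle\mid x\big)\Big].$$

Thus the regret is the test error weighted by the true margin. For every $\gamma>0$, the unweighted error is at most $\mu(|\langle u,x\rangle|\le\gamma)+R_u(\pi)/\gamma$.

*Preference learning.* Take $z_i=\phi(x_i,y_i^+)-\phi(x_i,y_i^-)$, where $y_i^+$ has the larger true reward. Then $\mathcal L$ is the direct preference optimization loss at unit temperature (Rafailov et al., 2023).

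**Lemma 2.1 (Mean features).** *Under Condition 2, $D_\mu$ is the Bregman divergence of a strictly convex $C^1$ function $W$ with $\nabla W=m$. Each BPPA step has a unique solution, and*

$$m(\theta_{t+1})=m(\theta_t)+2\eta_t\,G(\theta_{t+1}).\tag{2}$$

*Moreover, for every $\theta$ and every policy $\pi$,*

$$\langle\theta,\,m(\pi)-m(\theta)\rangle\le\kappa(\pi).\tag{3}$$

## 3 Monotone Improvement Determines the Divergence

### 3.1 Every Step Increases the True Reward

**Theorem 3.1 (Monotone improvement).** *Under Conditions 1 and 2, for every $\theta_0$ and all positive stepsizes,*

$$J_u(\theta_{t+1})-J_u(\theta_t)=\frac{2\eta_t}{n}\sum_i\sigma(-\langle\theta_{t+1},z_i\rangle)\,\langle u,z_i\rangle>0 .$$

*The sequence $m(\theta_t)$ converges. For a constant stepsize, $\mathcal L(\theta_t)\to0$.*

The identity is the inner product of (2) with $u$. It requires no relation between the training inputs and $\mu$. The last statement shows that the algorithm still fits the data completely.

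### 3.2 Uniqueness

**Definition 3.2 (Safe divergence).** *Consider $\mathcal D\ge0$ such that each $\mathcal D(\cdot,\theta')$ is $C^1$, vanishes at $\theta'$ and has no other critical point. We call $\mathcal D$ safe for a model if $J_u(\theta)\ge J_u(\theta')$ whenever $\theta$ is a stationary point of $\mathcal L+\mathcal D(\cdot,\theta')/(2\eta)$. This is required for all $\theta'$, all $\eta>0$, and all $u,z_1,\dots,z_n\in\mathbb R^d$ satisfying Condition 1.*

**Theorem 3.3 (Characterization of safety).** *Assume Condition 2.*

*(1) $\mathcal D$ is safe if and only if $\mathcal D(\theta,\theta')=f_{\theta'}(D_\mu(\theta,\theta'))$ for functions $f_{\theta'}$ with positive derivative on $(0,\infty)$.*

*(2) The Bregman divergence of a strictly convex $C^1$ function is safe if and only if it is a positive multiple of $D_\mu$.*

*Proof idea.* On a one-point dataset $\{z\}$, safety for every $u$ with $\langle u,z\rangle>0$ forces the mean features to move along $z$. Hence $\mathcal D(\cdot,\theta')$ and $D_\mu(\cdot,\theta')$ have parallel gradients (Appendix A).

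Since $\nabla W$ is bounded, part (2) excludes every generator with an unbounded gradient. This covers the Euclidean distance, the squared distance between logits on $\mu$, and the hyperbolic entropy that underlies KL on the parameters.

## 4 Implicit Pessimism

An algorithm that never moves is also safe. We now show that BPPA makes nearly all the progress that the data permit.

### 4.1 The Oracle Inequality

**Condition 3 (Log-concave training inputs).** *The vectors $\xi_1,\dots,\xi_n$ are i.i.d. from a centered log-concave distribution $P$ with covariance $\Sigma\succ0$, and $z_i=\operatorname{sign}(\langle u,\xi_i\rangle)\,\xi_i$ for some $u\ne0$.*

The *coverage coefficient* of a policy is

$$\mathcal C(\pi)=\|m(\pi)-m(\theta_0)\|_{\Sigma^{-1}} .$$

This is the linear coverage coefficient of Zhu et al. (2023), with the population covariance and the initial policy as baseline.

**Theorem 4.1 (Implicit pessimism).** *Assume Condition 3, $n\ge3$ and $\delta\in(0,\frac12]$. Put*

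$$\varepsilon_n=\frac{(d\log n+\log(1/\delta))\log n}{n}.$$

*With probability at least $1-\delta$, the following holds simultaneously for every model satisfying Condition 2, every $\theta_0$, every constant stepsize $\eta>0$, every $T\ge1$ and every policy $\pi$:*

$$J_u(\pi)-J_u(\theta_T)\le C\,\|u\|_\Sigma\left(B_\pi\,\varepsilon_n+\frac{B_\pi^2}{\eta T}\right),\qquad B_\pi=\mathcal C(\pi)+\kappa(\pi)\sqrt{\log n}+\eta .$$

Only the comparator has to be covered. Other policies in the model may have arbitrarily large coefficients, and the bound involves no supremum of the features. No term grows with $T$. The algorithm knows neither $\Sigma$ nor $\pi$, and $\eta=1$ may always be used.

**Corollary 4.2 (Learning without forgetting).** *Consider binary classification under Condition 2, on the event of Theorem 4.1. Let $S$ be any measurable set such that the restriction of $\mu$ to $S$ has a density $\rho_S$ with respect to $P$. Let $R_u^{S^c}(\theta_0)$ be the part of the initial regret incurred outside $S$. For every constant stepsize $\eta$,*

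$$\lim_{T\to\infty}R_u(\theta_T)\le R_u^{S^c}(\theta_0)+C\|u\|_\Sigma\Big(\|\rho_S\|_{L^2(P)}+\sqrt{\log n}+\eta\Big)\varepsilon_n .$$

The left side is the regret on the whole target. The algorithm is not told the set $S$.

### 4.2 A Deterministic Inequality

BPPA is equivariant under invertible linear changes of the features, so we may take $\Sigma=I$ and $\|u\|=1$. Write $a_\perp$ for the projection of $a$ onto $u^\perp$, and let $r=\langle u,\theta\rangle$. Define

$$\big(\omega(\theta),v(\theta)\big)=\begin{cases}\big((1+\|\theta_\perp\|)/r,\ \ \theta_\perp/r\big)&\text{if } r>1+\|\theta_\perp\|,\\ (1,\ 0)&\text{otherwise.}\end{cases}$$

Thus $v$ is the error in direction, and $\omega$ is small when $\theta$ is both accurate and confident.

**Condition 4 (Nearly linear transversal gradient).** *There are $K\ge1$, $\varepsilon\in(0,1]$ and a symmetric operator $H$ on $u^\perp$ with $K^{-1}I\preceq H\preceq KI$, such that $\|G(\theta)\|\le K$ for all $\theta$ and, whenever $\omega=\omega(\theta)\ge\varepsilon$,*

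$$\text{(a)}\ \ \langle u,G(\theta)\rangle\ge\frac{\omega^2}{K},\qquad\qquad\text{(b)}\ \ \|G(\theta)_\perp+Hv(\theta)\|\le K\big(\omega^2+\sqrt{\varepsilon\omega}\big).$$

This condition concerns the training data only.

**Proposition 4.3 (Deterministic oracle inequality).** *Assume Conditions 1, 2 and 4 with $\|u\|=1$, and let the stepsize $\eta$ be constant. For a policy $\pi$, set*

$$B=\|m(\pi)-m(\theta_0)\|+\kappa(\pi)\sqrt{\log(e/\varepsilon)}+2\eta .$$

*Then $J_u(\pi)-J_u(\theta_T)\le C_K\big(B\varepsilon+B^2/(\eta T)\big)$ for all $T\ge1$, where $C_K$ depends only on $K$.*

*Proof idea.* Let $g$ be the reward gap to $\pi$. While the transversal distance to $m(\pi)$ is at most $D\ge B$, inequality (3) gives $\omega\gtrsim g/D$. By (a) and (b), sampling error moves the mean features by at most a multiple of $\sqrt\varepsilon\,\omega^{-3/2}$ per unit of reward gained. The accumulated drift is therefore at most of order

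$$\int_g^\infty\sqrt\varepsilon\,(D/x)^{3/2}\,dx=2D\sqrt{\varepsilon D/g}.$$

This stays below $D$ until $g$ is of order $\varepsilon D$. Beyond that point the drift is not controlled, but Theorem 3.1 prevents any loss of reward. Appendix B gives the proof, including the entropy term and the discrete steps.

### 4.3 Log-Concave Inputs

**Proposition 4.4.** *There are absolute constants $K,C_0\ge1$ with the following property. Assume Condition 3 with $\Sigma=I$ and $\|u\|=1$, let $n,\delta,\varepsilon_n$ be as in Theorem 4.1, and suppose $\varepsilon:=C_0\varepsilon_n\le1$. Then Condition 4 holds with probability at least $1-\delta$.*

*Proof idea.* For small $\omega$, the gradient comes from a thin wedge around the true decision boundary. We take $H$ to be the second moment of the density on that boundary. Every estimate involves a marginal of dimension at most three, so the constants do not depend on $d$ (Appendix C).

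## 5 Optimality and Separations

All instances in this section are binary classification problems with $P=N(0,I_d)$ and $\|u\|=1$.

### 5.1 The Rate

**Theorem 5.1 (Minimax lower bound).** *Let $n\ge\max(d,3)$, $b>0$ and $\theta_0=0$. There are a target $\mu$ and a finite set of parameters $u$, each with an optimal policy of coverage $b$, such that every learner has expected regret at least $c\,b\,d/(n\log n)$ for one of these parameters.*

For $b\ge1$ and $\eta=1$, Theorem 4.1 with $\delta=1/n$ matches this up to logarithmic factors.

### 5.2 Both the Target and the Initialization Are Needed

**Proposition 5.2.** *Let $d=2$ and $n\ge3$.*

*(1) Let $\theta_0=0$, and consider any rule that selects $\hat\theta\ne0$ without using $\mu$. There is an orthonormal pair $u,\bar u$ such that, for $\mu$ uniform on $u\pm3n\bar u$, the classifier $\operatorname{sign}\langle\hat\theta,\cdot\rangle$ has regret at least $1/2$ with probability at least $1/3$.*

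*(2) Consider any rule that selects a policy without using $\theta_0$. On some instance with $R_u(\theta_0)\le1/n$, it has regret at least $1/4$ with probability at least $1/3$.*

*On both instances, BPPA with $\eta=1$ has limiting regret $\mathcal O(n^{-1}\log^{5/2}n)$ with probability at least $1-1/n$.*

Part (1) applies to the maximum-margin direction in any fixed norm. It also applies to any limiting direction produced by a divergence on the training inputs.

### 5.3 Implicit Regularization Can Beat the Whole Regularization Path

For $\theta_0=0$, the explicit regularization path is

$$\theta^\eta=\operatorname*{argmin}_\theta\ \mathcal L(\theta)+\frac1{2\eta}D_\mu(\theta,0),\qquad\eta>0 .$$

This is the objective of Liu et al. (2024) at unit temperature, with the reference policy as baseline.

**Theorem 5.3 (Separation from explicit regularization).**

*(1) For $d=50$ there are targets $\mu_n$ such that, with probability tending to one,*

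$$\inf_{\eta>0}R_u(\theta^\eta)\ge\tfrac18\,n^{-3/4}.$$

*(2) For the target of Proposition 5.2(1), $\liminf_{\eta\to\infty}R_u(\theta^\eta)\ge1/4$ with probability at least $c$.*

*On both instances, BPPA with $\eta=1$ has limiting regret $\mathcal O(n^{-1}\log^{5/2}n)$ with probability at least $1-1/n$.*

*Proof idea.* A point on the path satisfies $m(\theta)=2\eta G(\theta)$, so its entire displacement is parallel to the final gradient. When $\theta$ is confident enough to have small regret, that gradient is dominated by sampling error. BPPA instead makes most of its displacement while the gradient is still accurate (Appendix D).

Part (1) allows the weight to be chosen with knowledge of $u$. It concerns the randomized policy $p_{\theta^\eta}$ at the given temperature, and we do not claim that the exponent $3/4$ is sharp.

## 6 Conclusion

For log-linear models and noiseless labels, the target KL divergence is, up to scaling, the only Bregman divergence whose steps never reduce the true reward. This answers **Q1**. For **Q2**, with centered log-concave training inputs and a constant stepsize, its iterates attain a nearly optimal single-policy guarantee and keep it for all time.

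The results assume exact proximal steps and access to $\mu$. If $\mu$ is the empirical distribution of an unlabeled pool, they bound the regret on that pool. Label noise, general training distributions and nonlinear models are not treated here.

## A Proofs in Sections 2 and 3

### Proof of Lemma 2.1

Let $W(\theta)=\mathbb E_\mu\log\sum_y\pi_{\rm ref}(y|x)e^{\langle\theta,\phi(x,y)\rangle}$. By dominated convergence, $W$ is finite and $C^1$ with $\nabla W=m$. The second derivative of the integrand in a direction $a\neq0$ is the variance of $\langle a,\phi(x,y)\rangle$ under $p_\theta(\cdot|x)$. Condition 2 therefore makes $W$ strictly convex. Expanding the logarithm gives, for every policy $\pi$,

$$\mathbb E_\mu\mathrm{KL}(\pi\|p_\theta)=\kappa(\pi)-\langle\theta,m(\pi)\rangle+W(\theta).\tag{4}$$

Taking $\pi=p_\theta$ gives $\kappa(p_\theta)=\langle\theta,m(\theta)\rangle-W(\theta)$. Taking $\pi=p_{\theta'}$ then gives

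$$D_\mu(\theta,\theta')=W(\theta)-W(\theta')-\langle m(\theta'),\theta-\theta'\rangle .$$

This function of $\theta$ is strictly convex and has a minimizer, so its sublevel sets are compact. Since $\mathcal L$ is convex and nonnegative, the proximal step has a unique solution. Its optimality condition is (2).

Finally, the left side of (4) is nonnegative, and $W(\theta)\le\langle\theta,m(\theta)\rangle$ because $\kappa(p_\theta)\ge0$. This proves (3). ∎

### Proof of Theorem 3.1

The identity follows from (2). Summing it gives

$$\sum_{t,i}\frac{2\eta_t}{n}\sigma(-\langle\theta_{t+1},z_i\rangle)\le\frac{R_u(\theta_0)}{\min_i\langle u,z_i\rangle}.$$

Hence the increments in (2) are absolutely summable.

For a constant stepsize, the standard estimate of Chen & Teboulle (1993) is $\mathcal L(\theta_t)\le\mathcal L(\theta)+D_\mu(\theta,\theta_0)/(2\eta t)$ for every $\theta$. Take $\theta=su$, let $t\to\infty$, and then let $s\to\infty$. ∎

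### Proof of Theorem 3.3

(1) Suppose $\mathcal D$ has the stated form. A stationary point $\theta\ne\theta'$ satisfies

$$f'_{\theta'}\big(D_\mu(\theta,\theta')\big)\,\big(m(\theta)-m(\theta')\big)=2\eta G(\theta).$$

Taking the inner product with $u$ proves safety.

Conversely, let $\mathcal D$ be safe and fix $\theta\neq\theta'$. Put $z=\nabla_\theta\mathcal D(\theta,\theta')\ne0$, and choose $\eta$ with $2\eta\,\sigma(-\langle\theta,z\rangle)=1$. Then $\theta$ is stationary for the dataset $\{z\}$. Hence $\langle u,m(\theta)-m(\theta')\rangle\ge0$ for every $u$ with $\langle u,z\rangle>0$, which makes $m(\theta)-m(\theta')$ a nonnegative multiple of $z$. It is nonzero by strict convexity. Thus

$$\nabla_\theta\mathcal D(\theta,\theta')=\lambda(\theta,\theta')\,\big(m(\theta)-m(\theta')\big),\qquad\lambda(\theta,\theta')>0.\tag{5}$$

Each positive level set of $D_\mu(\cdot,\theta')$ is a $C^1$ hypersurface that bounds a compact convex body. It is connected because $d\ge2$. By (5), $\mathcal D(\cdot,\theta')$ is constant on it, which defines $f_{\theta'}$. Differentiating along a ray from $\theta'$ gives $f'_{\theta'}=\lambda>0$.

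(2) For a safe Bregman divergence with generator $w$, equation (5) reads

$$\nabla w(\theta)-\nabla w(\theta')=\lambda(\theta,\theta')\big(m(\theta)-m(\theta')\big),$$

and $\lambda$ is symmetric. Sum this identity around three points whose images under $m$ are not collinear. The left sides cancel, so the three values of $\lambda$ agree.

The map $m$ is continuous and injective, so its range is open. Given pairs $(a,b)$ and $(a',b')$ with $a\ne a'$, choose $k$ such that $m(k)$ lies on no line through two distinct images of these points. Then

$$\lambda(a,b)=\lambda(a,k)=\lambda(a',k)=\lambda(a',b').$$

By symmetry the restriction $a\ne a'$ is harmless. Hence $\lambda$ is constant and $w-\lambda W$ is affine. The converse follows from (1). ∎

## B Proof of Proposition 4.3

**Reading guide.** Step 1 shows that a step makes progress if it starts within a fixed transversal distance of the comparator. Steps 2 and 3 show that this distance is never exceeded. Step 4 gives the rate.

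We may assume $\kappa:=\kappa(\pi)<\infty$. Put $h=2\eta$ and $\Gamma=26K^4$, and define

$$g_t=\langle u,m(\pi)-m(\theta_t)\rangle,\qquad e_t=\big(m(\theta_t)-m(\pi)\big)_\perp,\qquad N_t=\max\{\|e_t\|_{H^{-1}},B\}.$$

By Theorem 3.1, $g_t$ decreases. Also $g_0,h,\kappa\le B$ and $N_0\le\sqrt K B$. There is nothing to prove unless

$$g_T>2K\Gamma^3\varepsilon B,\tag{6}$$

so assume (6). We prove by induction that $N_t\le\Gamma B$ for all $t\le T$. In Steps 1–3, $t<T$ is an index with $N_t\le\Gamma B$, the quantities $r,v,\omega,G$ are evaluated at $\theta_{t+1}$, and $\Delta_t=g_t-g_{t+1}$.

**Step 1 (progress).** By (2), $\|e_{t+1}\|\le\sqrt K\Gamma B+hK\le2K\Gamma B$. If $\omega<1$, dividing (3) by $r$ gives

$$g_{t+1}\le\langle v,e_{t+1}\rangle+\kappa/r.\tag{7}$$

Since $\omega=\|v\|+1/r$, it follows that $g_{t+1}\le2K\Gamma B\,\omega$. This also holds when $\omega=1$, because $g_{t+1}\le B$. By (6) we have $\omega\ge\varepsilon$, so Condition 4 applies. Thus

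$$\omega\ge\frac{g_{t+1}}{2K\Gamma B},\qquad h\omega^2\le K\Delta_t.\tag{8}$$

**Step 2 (steps with $g_{t+1}<g_t/2$).** Condition 4(b) gives $\|G_\perp\|\le3K\omega$. By (8),

$$N_{t+1}-N_t\le3K^{3/2}h\omega\le3K^2\sqrt{h\Delta_t}\le3K^2\sqrt{Bg_t}.$$

The value of $g_t$ at least halves from one such step to the next. These steps therefore contribute at most $3K^2B/(1-2^{-1/2})\le11K^2B$ in total.

**Step 3 (steps with $g_{t+1}\ge g_t/2$).** Write $e_{t+1}=e_t-hHv+hb$, where $\|b\|\le K(\omega^2+\sqrt{\varepsilon\omega})$. Taking the inner product with $H^{-1}e_{t+1}$ gives

$$\|e_{t+1}\|_{H^{-1}}^2\le\|e_{t+1}\|_{H^{-1}}\Big(\|e_t\|_{H^{-1}}+h\sqrt K\|b\|\Big)-h\langle v,e_{t+1}\rangle .$$

If $\omega<1$, then (7) and $1/r\le\omega$ give

$$-\langle v,e_{t+1}\rangle\le\kappa\omega-g_{t+1}\le\frac{\kappa^2\omega^2}{4g_{t+1}}.$$

The outer inequality also holds when $\omega=1$, since then $v=0$.

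If $\|e_{t+1}\|_{H^{-1}}\le B$, then $N_{t+1}\le N_t$. Otherwise we divide by $\|e_{t+1}\|_{H^{-1}}$. In both cases (8) yields

$$N_{t+1}-N_t\le K^{5/2}\Delta_t\left[1+\sqrt\varepsilon\,\omega^{-3/2}+\frac{\kappa^2}{4Bg_{t+1}}\right].$$

For $x\in[g_{t+1},g_t]$ we have $g_{t+1}\ge x/2$, and hence $\omega^{-1}\le4K\Gamma B/x$. These steps therefore contribute at most

$$K^{5/2}\int_{g_T}^{g_0}\left[1+\sqrt\varepsilon\Big(\frac{4K\Gamma B}{x}\Big)^{3/2}+\frac{\kappa^2}{2Bx}\right]dx\le K^{5/2}\left[B+\frac{2\sqrt\varepsilon\,(4K\Gamma B)^{3/2}}{\sqrt{g_T}}+\frac{\kappa^2}{2B}\log\frac{g_0}{g_T}\right].$$

By (6), the middle term in the last bracket is at most $12KB$. Also $g_0/g_T\le1/\varepsilon$, so the last term is at most $B/2$ by the definition of $B$. The total is at most $14K^{7/2}B$.

Consequently, if $N_0,\dots,N_t\le\Gamma B$ and $t<T$, then

$$N_{t+1}\le\big(\sqrt K+11K^2+14K^{7/2}\big)B\le\Gamma B .$$

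This completes the induction.

**Step 4 (rate).** Now (8) holds for all $t<T$. It gives $g_t\ge g_{t+1}+a\,g_{t+1}^2$ with $a=h/(4K^3\Gamma^2B^2)$. Since $a\,g_{t+1}\le1$,

$$\frac1{g_{t+1}}-\frac1{g_t}\ge\frac{a}{1+a\,g_{t+1}}\ge\frac a2 .$$

Hence $g_T\le2/(aT)=4K^3\Gamma^2B^2/(\eta T)$. ∎

## C Remaining Proofs in Section 4

**Reading guide.** Lemma C.1 controls the density near the decision boundary, and Lemma C.2 controls the sample. Together they give Proposition 4.4.

We use two standard facts (Lovász & Vempala, 2007, Section 5; Klivans et al., 2009). Marginals of a log-concave function are log-concave. Also, for an absolute constant $c_0\in(0,1)$, every centered log-concave density $f$ with identity covariance in dimension at most three satisfies

$$f(x)\le Ce^{-c\|x\|}\ \text{ for all }x,\qquad f(x)\ge c\ \text{ for }\|x\|\le c_0.\tag{9}$$

In particular, if $\Sigma=I$, then $\mathbb E\,e^{c|\langle w,\xi\rangle|}\le2$ for every unit vector $w$.

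**Lemma C.1 (Slices).** *Let $f(s,\zeta)$ be a density as in (9) on $\mathbb R\times\mathbb R^k$, where $k\in\{1,2\}$. For all $s$,*

$$\int(1+\|\zeta\|)^4\,|f(s,\zeta)-f(0,\zeta)|\,d\zeta\le C|s| .$$

*Proof.* Let $F(s)=\int(1+\|\zeta\|)^4f(s,\zeta)\,d\zeta$. By (9), $F\le C$, so we may assume $\lambda:=|s|/c_0\in(0,\frac12]$.

For $a,b\in\{0,s\}$, write

$$(a,(1-\lambda)\zeta)=(1-\lambda)(b,\zeta)+\lambda(s',0),\qquad|s'|=\frac{|a-(1-\lambda)b|}{\lambda}\le c_0 .$$

Log-concavity and (9) give $f(a,(1-\lambda)\zeta)\ge f(b,\zeta)^{1-\lambda}c^\lambda\ge e^{-C_1\lambda}f(b,\zeta)$ for an absolute constant $C_1$.

Put $U_a(\zeta)=e^{C_1\lambda}f(a,(1-\lambda)\zeta)$. Each $U_a$ dominates both $f(0,\cdot)$ and $f(s,\cdot)$. By a change of variables, its integral against $(1+\|\zeta\|)^4$ is at most $(1+C\lambda)F(a)$. It follows that $|F(s)-F(0)|\le C\lambda$. Now integrate

$$|f(s,\cdot)-f(0,\cdot)|\le2U_0-f(s,\cdot)-f(0,\cdot)$$

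against the same weight. ∎

Let $\alpha=(d\log n+\log(1/\delta))/n$, so that $\varepsilon_n=\alpha\log n$. Let $P_n$ be the empirical distribution of the $\xi_i$. Let $\mathcal A$ be the class of intersections of at most three open or closed affine halfspaces.

**Lemma C.2 (Sample bounds).** *If $\Sigma=I$, then with probability at least $1-\delta$,*

$$|P_n(A)-P(A)|\le C\big(\sqrt{\alpha P(A)}+\alpha\big)\quad\text{for all }A\in\mathcal A,\tag{10}$$

$$\sum_{i\in I}|\langle w,\xi_i\rangle|\le C\Big(|I|\log\frac{en}{|I|}+n\alpha\Big)\quad\text{for all nonempty }I\subseteq\{1,\dots,n\}\text{ and }\|w\|=1.\tag{11}$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Let $S_{\mathcal A}$ be the growth function. Each of

$$\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}}\qquad\text{and}\qquad\sup_A\frac{P_n(A)-P(A)}{\sqrt{P_n(A)}}$$

is at most $2\sqrt{(\log S_{\mathcal A}(2n)+\log(4/\delta'))/n}$ with probability at least $1-\delta'$. Here $\log S_{\mathcal A}(2n)\le Cd\log n$. Taking $\delta'=\delta/4$ gives (10).

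For fixed $w$ and $I$ with $|I|=k$, the sum in (11) exceeds $x$ with probability at most $2^ke^{-cx}$. Take a union bound over at most $(en/k)^k$ sets and a $\frac12$-net of at most $5^d$ unit vectors, allowing failure probability $\delta2^{-k-1}$ for size $k$. The sum is a seminorm in $w$, so its maximum on the sphere is at most twice its maximum on the net. This gives (11). ∎

### Proof of Proposition 4.4

Work on the event of Lemma C.2, and write $\xi=su+\zeta$ with $\zeta\in u^\perp$. Since $\alpha\le1$, (11) with $I=\{1,\dots,n\}$ gives $\|G\|\le C$ everywhere.

Let $f_P$ be the log-concave density of $P$, and set

$$H=\int_{u^\perp}\zeta\zeta^\top f_P(\zeta)\,d\zeta .$$

For a subspace $E\subseteq u^\perp$ of dimension one or two, let $f(s,\zeta)$ be the marginal of $f_P$ on $\mathbb Ru\oplus E$. By Fubini's theorem, for $w,v\in E$,

$$\langle w,Hv\rangle=\int_E\langle w,\zeta\rangle\langle v,\zeta\rangle f(0,\zeta)\,d\zeta .\tag{12}$$

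Together with (9), this gives $cI\preceq H\preceq CI$. Fix $\theta$ with $\omega\ge\varepsilon$.

**Step 1 (part (a)).** Write $\theta_\perp=\|\theta_\perp\|w$ with a unit vector $w\in u^\perp$. Both cases in the definition of $\omega$ give $r\omega\le1+\|\theta_\perp\|$. The set

$$A=\{s\ge c_0\omega/8,\ \langle\theta,\xi\rangle\le1\}\in\mathcal A$$

therefore contains

$$\{c_0\omega/8\le s\le c_0\omega/4,\ \ -c_0/2\le\langle w,\xi\rangle\le-c_0/4\}.$$

By (9), $P(A)\ge c\omega$. Since $\omega\ge C_0\alpha$, (10) gives $P_n(A)\ge c\omega/2$ when $C_0$ is large enough.

All terms of $\langle u,G\rangle=\frac1n\sum_i|s_i|\,\sigma(-\langle\theta,z_i\rangle)$ are nonnegative. A sample in $A$ has $z_i=\xi_i$, so it satisfies $|s_i|\,\sigma(-\langle\theta,z_i\rangle)\ge c_0\omega\,\sigma(-1)/8$. Hence $\langle u,G\rangle\ge c\omega^2$.

**Step 2 (a wedge representation).** If $\omega=1$, part (b) follows from $\|G\|\le C$. Assume $\omega<1$. Let $\Lambda$ be an independent random variable with distribution function $\sigma$, and put

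$$\tau(\zeta)=\Lambda/r-\langle v,\zeta\rangle,\qquad\chi(\xi)=\mathbf 1\{s>0\}-\mathbf 1\{s>\tau(\zeta)\}.$$

Then $\mathbb E_\Lambda\chi=\mathbf 1\{s>0\}-\sigma(\langle\theta,\xi\rangle)$. Consequently

$$G=\mathbb E_\Lambda P_n[\chi\,\xi],\qquad|\tau(\zeta)|\le\omega(1+|\Lambda|)(1+\|\zeta\|).\tag{13}$$

Fix a unit vector $w\in u^\perp$, and choose $E$ containing $v$ and $w$.

**Step 3 (the population term).** We have

$$P[\chi\langle w,\xi\rangle]=\int_E\langle w,\zeta\rangle\int_0^{\tau(\zeta)}f(s,\zeta)\,ds\,d\zeta .$$

Replace $f(s,\zeta)$ by $f(0,\zeta)$ and average over $\Lambda$. Since $\mathbb E\Lambda=0$, (12) shows that the result is $-\langle w,Hv\rangle$.

To bound the error of this replacement, note that (13) implies

$$\mathbf 1\{|s|\le|\tau(\zeta)|\}\le(1+|\Lambda|)^3(1+\|\zeta\|)^3\min\{1,\omega^3/|s|^3\}.$$

By Lemma C.1, the averaged error is at most

$$C\int_{\mathbb R}|s|\min\{1,\omega^3/|s|^3\}\,ds\le C\omega^2 .$$

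**Step 4 (the sampling term).** Choose $x_0=C\log n$ so that $P(|\langle w,\xi\rangle|>x_0)\le1/n$ and $P[(|\langle w,\xi\rangle|-x_0)_+]\le C/n$. Let $\psi(\xi)$ be $\langle w,\xi\rangle$ clipped to $[-x_0,x_0]$. Then

$$\chi\psi=\int_0^{x_0}\chi\cdot\big(\mathbf 1\{\langle w,\xi\rangle>x\}-\mathbf 1\{\langle w,\xi\rangle<-x\}\big)\,dx .$$

The integrand is a signed sum of four indicators of sets in $\mathcal A$. By (9) and (13), each of these sets has probability at most

$$C\int_{\zeta\in E,\ \|\zeta\|>x}|\tau(\zeta)|\,e^{-c\|\zeta\|}\,d\zeta\le C\omega(1+|\Lambda|)\,e^{-cx/2}.$$

Integrating (10) over $x$ and averaging over $\Lambda$ gives

$$\mathbb E_\Lambda\big|(P_n-P)[\chi\psi]\big|\le C\big(\sqrt{\alpha\omega}+\alpha\log n\big).$$

It remains to remove the clipping. This changes the population term by at most $C/n$. By (10), at most $Cn\alpha$ samples are clipped. By (11), the empirical term then changes by at most $C\alpha\log n$. Since $\alpha\log n\le\varepsilon\le\omega$, the total sampling error is at most $C\sqrt{\varepsilon\omega}$.

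Steps 3 and 4 hold for every $\theta$ and $w$ on the same event. Taking the supremum over $w$ proves (b). ∎

### Proof of Theorem 4.1

Replace $(\xi,\phi,\theta,u)$ by

$$\big(\Sigma^{-1/2}\xi,\ \ \Sigma^{-1/2}\phi,\ \ \Sigma^{1/2}\theta,\ \ \Sigma^{1/2}u/\|u\|_\Sigma\big).$$

This preserves the labels, the loss, the policies and the divergence. It divides rewards by $\|u\|_\Sigma$ and turns $\mathcal C(\pi)$ into a Euclidean norm. Condition 1 holds almost surely.

If $C_0\varepsilon_n>1$, Theorem 3.1 bounds the normalized gap by its initial value. That value is at most $\mathcal C(\pi)\le C_0\varepsilon_nB_\pi$.

Otherwise apply Propositions 4.4 and 4.3 with $\varepsilon=C_0\varepsilon_n$, using $\log(e/\varepsilon)\le2\log n$. The event in Proposition 4.4 involves only the training data, so the bound holds simultaneously as stated. ∎

### Proof of Corollary 4.2

Let $\pi$ predict the true label on $S$ and agree with $p_{\theta_0}$ elsewhere. Then $R_u(\pi)=R_u^{S^c}(\theta_0)$ and $\kappa(\pi)\le\log2$.

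Moreover, $m(\pi)-m(\theta_0)=\mathbb E_P[\rho_S(x)\,a(x)\,x]$ for a function $a$ with $|a|\le1$. By the Cauchy–Schwarz inequality, the inner product of this vector with any $w$ is at most $\|\rho_S\|_{L^2(P)}\|w\|_\Sigma$. Hence $\mathcal C(\pi)\le\|\rho_S\|_{L^2(P)}$. Let $T\to\infty$ in Theorem 4.1. ∎

## D Proofs in Section 5

In this appendix, $\mathbf e_j$ is a standard basis vector and $a^{(j)}$ is the $j$-th coordinate of $a$. Every target below spans $\mathbb R^d$, so Condition 2 holds.

### Proof of Theorem 5.1

Let $k=d-1$ and $a=c_1k/(n\log n)$, where $c_1$ is a small absolute constant. Draw $w$ uniformly from $\{\pm1\}^k$, and set $u=(\sqrt{1-a^2},\,aw/\sqrt k)$. Let $\mu$ be uniform on the points $2b\sqrt d\,\mathbf e_j$ for $j=1,\dots,d$. The optimal policy has mean features $(b/\sqrt d)(1,w)$, so its coverage is $b$.

Each label differs from $\operatorname{sign}\xi_i^{(1)}$ with probability $\arcsin(a)/\pi\le a/2$. The inputs are independent of $w$. With $h_2$ the binary entropy, the mutual information therefore satisfies

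$$I(w;\text{sample})\le n\,h_2(a/2)\le\frac{na}2\log\frac{2e}a\le\frac k8,$$

provided $c_1$ is small enough.

Let $p_j$ be the overall probability that the learner mislabels the target point whose true label is $w_j$. Independence of the $w_j$, Fano's inequality and Pinsker's inequality give

$$\frac k8\ge\sum_jI(w_j;\text{sample})\ge\sum_j\big(\log2-h_2(p_j)\big)\ge2\sum_j\big(\tfrac12-p_j\big)^2 .$$

Thus the average of the $p_j$ is at least $1/4$. The expected regret, averaged over $w$, is at least

$$\frac{2ab}{\sqrt{dk}}\sum_jp_j\ge\frac{ab}{2\sqrt2}.\qquad∎$$

### Proof of Proposition 5.2

Let $a=1/(2n)$ and $u_\pm=(\cos a,\pm\sin a)$. Use the same inputs and the same internal randomness for both parameters. With probability $(1-\frac1{\pi n})^n\ge\frac23$ all labels agree, and the rule then sees the same sample.

(1) On this event, $\hat\theta$ makes an angle of at least $a$ with one of $u_\pm$. Hence, for one fixed choice $u\in\{u_+,u_-\}$, this happens with probability at least $1/3$. Since $a>\arctan(1/(3n))$, one of the points $u\pm3n\bar u$ is then misclassified. Both points have true margin $1$, so the regret is at least $1/2$. The optimal policy has mean features $u/2$, and Theorem 4.1 gives the bound for BPPA.

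(2) Let $\mu$ be uniform on $\mathbf e_1$ and $\mathbf e_2/\sin a$. The second point has opposite labels under $u_+$ and $u_-$, with margin $1$ in both cases. Any policy mislabels it with probability at least $1/2$ under one of the two parameters, which costs $1/4$. As in (1), one fixed $u$ suffers this with probability at least $1/3$. Take $\theta_0=su$ with $s$ so large that $R_u(\theta_0)\le1/n$. Theorem 3.1 gives the bound for BPPA. ∎

### Proof of Theorem 5.3(1)

Let $u=\mathbf e_1$, $\gamma=n^{-3/4}$ and $M=n^{5/4}$. The target gives mass $1/2$ to $\gamma\mathbf e_1$ and mass $1/196$ to each of the points $\mathbf e_1\pm M\mathbf e_j$, $2\le j\le50$. The optimal policy has mean features $\frac{1+\gamma}4\mathbf e_1$, so Theorem 4.1 gives the bound for BPPA.

**Step 1 (consequences of small regret).** Suppose that $\theta=\theta^\eta$ has regret $R\le\gamma/8$, and let $r=\theta^{(1)}$.

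The first target point forces $\sigma(-\gamma r)\le1/4$, so $r\ge1/\gamma$. For large $n$, every other target point must have a positive logit. Hence $|\theta^{(j)}|\le r/M$ for $j\ge2$, and $\|\theta_\perp\|\le7r/M$.

Next,

$$m(\theta)=\tfrac{1+\gamma}4\,\mathbf e_1-\mathbb E_\mu\big[\sigma(-\langle\theta,x\rangle)\,x\big].$$

This gives $m^{(1)}=\frac{1+\gamma}4-R\ge\frac14$ and $\|m_\perp\|\le MR\le\sqrt n/8$. Since $m(\theta)=2\eta G(\theta)$,

$$\|G(\theta)_\perp\|\le\tfrac12\sqrt n\;G^{(1)}(\theta).\tag{14}$$

We show that, with probability tending to one, (14) fails for all $\theta$ with $r\ge1/\gamma$ and $\|\theta_\perp\|\le7r/M$.

**Step 2 (the event).** Write $z_i=(s_i,\zeta_i)$, ordered so that $s_1\le s_2\le\cdots$. The $s_i$ are half-normal order statistics. The $\zeta_i$ are i.i.d. $N(0,I_{49})$ and independent of the $s_i$. Let $I=\{i:s_i\le2\gamma\log n\}$. With probability tending to one,

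$$\max_i\|z_i\|\le\log n,\qquad\min\{s_1,s_2-s_1\}\ge\frac1{n\log n},\qquad s_1\le\gamma,$$

$$\|\zeta_1\|\ge n^{-1/20},\qquad|I|\le n^{1/4}\log^2n .$$

For $r_0\in n^{-1}\mathbb Z\cap[0,n^{21/20}+1]$, put $q_i=\sigma(-r_0s_i)$. Given the $s_i$, the vector $\sum_iq_i\zeta_i/\|q\|_2$ is standard Gaussian in $\mathbb R^{49}$. A union bound shows that, except with probability $\mathcal O(n^{41/20}\,n^{-49/20})$,

$$\Big\|\sum_iq_i\zeta_i\Big\|\ge n^{-1/20}\|q\|_2\quad\text{for all these }r_0.\tag{15}$$

The factors $n^{o(1)}$ below are polylogarithmic and uniform in $\theta$.

**Step 3 ($r\le n^{21/20}$).** Choose a grid point $r_0\in[r,r+1/n]$. For $i\notin I$,

$$q_i/q_1\le2e^{-r_0(s_i-s_1)}\le2e/n^2 .$$

Consequently $\|q\|_1\le n^{1/8+o(1)}\|q\|_2$ and $\sum_iq_is_i\le n^{-3/4+o(1)}\|q\|_1$.

The true logits satisfy

$$|\langle\theta,z_i\rangle-r_0s_i|\le(1/n+7r/M)\log n\le n^{-1/5+o(1)} .$$

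Since $\log\sigma$ is $1$-Lipschitz, the true weight $\sigma(-\langle\theta,z_i\rangle)$ differs from $q_i$ by at most $n^{-1/5+o(1)}q_i$. With (15), this gives

$$n\|G_\perp\|\ge\big(n^{-7/40-o(1)}-n^{-1/5+o(1)}\big)\|q\|_1,\qquad n\,G^{(1)}\le n^{-3/4+o(1)}\|q\|_1 .$$

The ratio $\|G_\perp\|/G^{(1)}$ is at least $n^{23/40-o(1)}$, which contradicts (14).

**Step 4 ($r>n^{21/20}$).** Both $\langle\theta,z_1\rangle$ and every $\langle\theta,z_i-z_1\rangle$ with $i\ge2$ are at least

$$r\Big(\frac1{n\log n}-\frac{14\log n}M\Big)\ge n^{1/20-o(1)} .$$

Each other sample therefore has weight at most $2\exp(-n^{1/20-o(1)})$ relative to $z_1$. It follows that

$$\|G_\perp\|/G^{(1)}\ge(1-o(1))\|\zeta_1\|/s_1\ge(1-o(1))\,n^{7/10},$$

which again contradicts (14). ∎

### Proof of Theorem 5.3(2)

By rotation, take $u=\mathbf e_1$ and $\bar u=\mathbf e_2$, and let $M=3n$. Consider the event that one sample $z_*$ satisfies $z_*^{(1)}\le1/M$ and $1\le|z_*^{(2)}|\le2$, while every other sample satisfies $z_i^{(1)}>(3+|z_i^{(2)}|)/M$. Its probability is at least $n\,(c/n)(1-2/n)^{n-1}$, which is bounded below by an absolute constant. Fix a sample in this event.

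For $\theta=\theta^\eta$, put $T_\pm=\tanh\big((\theta^{(1)}\pm M\theta^{(2)})/2\big)$. Then

$$m=\tfrac14\big(T_++T_-,\ M(T_+-T_-)\big)=2\eta G(\theta),\qquad R_u(\theta)=\tfrac12-m^{(1)}\ge|m^{(2)}|/M .$$

As $\eta\to\infty$, comparison with large multiples of $u$ gives $\mathcal L(\theta)\to0$. Hence $\|\theta\|\to\infty$ and $\max|T_\pm|\to1$, so $\|m\|$ stays away from zero. The vector $m$ lies in the cone generated by the $z_i$, all of which have a positive first coordinate. Thus $m^{(1)}$ is bounded below by a positive number, and both $T_\pm$ stay away from $-1$.

It follows that $M|\theta^{(2)}|\le\theta^{(1)}+\mathcal O(1)$ and $\theta^{(1)}\to\infty$. For every sample other than $z_*$,

$$\langle\theta,z_i-z_*\rangle\ge\theta^{(1)}\Big(z_i^{(1)}-\frac{3+|z_i^{(2)}|}M\Big)-\mathcal O(1)\longrightarrow\infty .$$

Since also $\langle\theta,z_*\rangle\to\infty$, the direction of $G(\theta)$ tends to that of $z_*$. Hence $|m^{(2)}|/m^{(1)}$ has a limit of at least $M$. Therefore

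$$R_u(\theta)\ge(1-o(1))\big(\tfrac12-R_u(\theta)\big),$$

which gives $\liminf_{\eta\to\infty}R_u(\theta^\eta)\ge1/4$. The bound for BPPA was proved in Proposition 5.2(1). ∎
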